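# A Fourth-Root Sparsity Threshold for High-Dimensional Copula Time Series with Weak Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates are derived for a $K$-dimensional Gaussian copula vector autoregression observed over $n$ periods. The precision matrix of two consecutive latent observations has at most $s$ nonzero entries per column, and these entries may be arbitrarily small. Eigenvalues are bounded, $K$ and $s$ grow polynomially in $n$, the exponent of $s$ is below $1/2$, and $K\ge s^{\nu}$ for some $\nu>4$. The optimal rate for one latent impulse response, or one innovation covariance, is $n^{-1/2}+s^2\ln K/n$. Root-$n$ estimation therefore requires $s$ below roughly $n^{1/4}$, rather than the familiar $n^{1/2}$. The operator norm rate $s\sqrt{\ln K/n}$ of Cordoni and Sancetta (2023) is attainable in this class and cannot be improved even for a single row of the autoregressive matrix. Under their minimum signal condition, it improves to $\sqrt{s/n}$ up to logarithms.

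## 1 Introduction

Structural analysis of a large vector autoregression (VAR) requires some restriction on its parameters. Cordoni and Sancetta (2023), henceforth CS, assume that the precision matrix $\Theta$ of the current and lagged latent variables is sparse. This leaves the autoregressive matrix $A$ and the innovation covariance matrix $\Sigma_\varepsilon$ free to be dense. Their Theorem 7 estimates both at rate $s\sqrt{\ln K/n}$ in operator norm, and their causal analysis is built on these estimators. They also impose a minimum signal condition: nonzero entries of $\Theta$ must be large enough to be detected.

We ask how far this rate can be improved, with and without that condition. Applied work reports individual forecasting equations and impulse responses, so we ask the same question about them. One would expect these to be much easier than the whole matrix. A regression with $s$ nonzero coefficients is estimated at rate $\sqrt{s\ln K/n}$. One entry of a sparse precision matrix is estimated at rate $n^{-1/2}+s\ln K/n$.

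We show that this expectation fails. Under Assumptions 1–4 below, and with $K\ge s^\nu$ for some $\nu>4$, the rates are as follows.

| Parameter | Minimax rate without the signal condition | Rate attained with it |
|---|---|---|
| $A$ or $\Sigma_\varepsilon$, operator norm | $s\sqrt{\ln K/n}$ | $\sqrt{s/n}$, up to logarithms |
| One row of $A$ or $\Sigma_\varepsilon$ | $s\sqrt{\ln K/n}$ | $\sqrt{s/n}$, up to logarithms |
| One impulse response or innovation correlation | $n^{-1/2}+s^2\ln K/n$ | $n^{-1/2}$ |

The main contribution is the lower bound. We construct a variable that aggregates many others within the period, and whose innovation variance depends on more than $s^2$ hidden series through undetectable links.

### 1.1 Relation to Other Work

The closest result is by Ren et al. (2015). For independent Gaussian data and $K\ge s^\nu$, $\nu>2$, they establish the rate $n^{-1/2}+s\ln K/n$ for an entry of the precision matrix. Their upper bound also covers correlations conditional on all but a bounded number of variables. An unconditional correlation needs no sparsity. An innovation correlation conditions on half of the variables, and we show that this is harder than either extreme. We know of no earlier lower bound of order $s^2\ln K/n$ for a single conditional covariance, even with independent data.

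Cai et al. (2016) give the operator norm rate for a whole sparse precision matrix, and Eldan (2011) gives a lower bound for one entry without sparsity. Cai and Guo (2017) and Verzelen and Gassiat (2018) obtain lower bounds for functionals of a sparse regression, which are linear in the sparsity. For time series, Fan et al. (2023) and Krampe et al. (2023) develop inference when the autoregressive matrices themselves are sparse.

Our construction uses moment matching, as in Lepski et al. (1999), applied to spectral measures, as in Kong and Valiant (2018). Hiding a variable among decoys is a form of the soft covering argument of Wyner (1975). The new step is to produce two stationary processes with sparse $\Theta$ whose visible autocovariances nearly agree at every lag, while their innovation variances differ. The estimators combine known devices, credited in Section 3.

### 1.2 Outline of the Paper

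Section 2 defines the model and the parameters. Section 3 gives the estimators, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Model

We observe $X_1,\dots,X_n\in\mathbb R^K$. For unknown strictly increasing functions $f_k$, the variables $Z_{t,k}=f_k(X_{t,k})$ are standard normal and form a stationary Gaussian VAR,
$$Z_t=AZ_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d.}\ N(0,\Sigma_\varepsilon).\tag{1}$$
Let $\Gamma=\mathrm{Var}(Z_t)$, $W_t=(Z_t',Z_{t-1}')'$, $\Sigma=\mathrm{Var}(W_t)$ and $\Theta=\Sigma^{-1}$. In $K\times K$ blocks,
$$A=\Sigma_{12}\Sigma_{22}^{-1},\qquad \Sigma_\varepsilon=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\tag{2}$$
$$\Theta_{11}=\Sigma_\varepsilon^{-1},\qquad \Theta_{12}=-\Sigma_\varepsilon^{-1}A,\qquad \Theta_{22}=\Gamma^{-1}+A'\Sigma_\varepsilon^{-1}A.\tag{3}$$

Fix a horizon $h\ge0$ and indices $k,l$. A *scalar target* $\psi$ is any one of
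$$\text{(a) }[A^h\Sigma_\varepsilon]_{k,l},\qquad \text{(b) }\frac{[A^h\Sigma_\varepsilon]_{k,l}}{[\Sigma_\varepsilon]_{l,l}},\qquad \text{(c) }\mathrm{Corr}(\varepsilon_{t,k},\varepsilon_{t,l}).$$
We exclude the cases where the target is identically one, namely $k=l$, $h=0$ in (b) and $k=l$ in (c).

Target (a) includes the entries of $\Sigma_\varepsilon$. Target (b) is the generalized impulse response of the latent process to a unit shock (Pesaran and Shin, 1998). It is the structural response when variable $l$ comes first in a recursive ordering. Target (c) is the first quantity tested by the PC algorithm in CS.

## 3 Estimation Algorithms

Split the sample into five consecutive blocks of length $\lfloor n/5\rfloor$, and call the first, third and fifth $I_1,I_2,I_3$. For a positive definite $2K\times2K$ matrix $S$, define $A(S)$, $\Sigma_\varepsilon(S)$ and $\psi(S)$ by applying (2) to the correlation matrix of $S$. Write $\dot\psi(S)[\cdot]$ for the derivative of $\psi$, and $e_i$ for a coordinate vector.

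**Algorithm 1. Estimation without a signal condition.**

1. Compute the empirical distribution function of each variable on $I_1$. Clip it to $[n^{-4/5},1-n^{-4/5}]$ and apply the normal quantile function $\Phi^{-1}$. Call the result $\hat f_k$.
2. For $j=2,3$, let $\hat S_j$ be the centred sample covariance matrix of $(\hat f(X_t)',\hat f(X_{t-1})')'$ over $I_j$.
3. Let column $i$ of $\hat\Omega$ minimize $|x|_1$ subject to $|\hat S_2x-e_i|_\infty\le\lambda$. Let $\hat\Theta$ be a symmetric matrix closest to $\hat\Omega$ in the maximum absolute column sum norm.
4. With $\tilde S=\hat\Theta^{-1}$, return $\hat A=A(\tilde S)$, $\hat\Sigma_\varepsilon=\Sigma_\varepsilon(\tilde S)$ and $\hat\psi=\psi(\tilde S)+\dot\psi(\tilde S)[\hat S_3-\tilde S]$.

**Algorithm 2. Estimation with a signal condition.**

1. Run Steps 1–3 above. Let $\hat J_i$ index the entries in column $i$ of $\hat\Omega+\hat\Omega'-\hat\Omega'\hat S_3\hat\Omega$ that exceed $n^{-1/2}\ln n$ in absolute value.
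2. Form the matrix whose column $i$ equals $([\hat S_2]_{\hat J_i,\hat J_i})^{-1}[e_i]_{\hat J_i}$ on $\hat J_i$ and zero elsewhere. Let $\hat\Theta$ be its symmetric part, and run Step 4 above.

If a step is undefined, the algorithms return zero. The clipped scores follow Liu et al. (2009). Step 3 is CLIME (Cai et al., 2011) with the symmetrization of Yuan (2010), and Step 4 is the classical one-step correction. Algorithm 2 uses the debiased matrix of Janková and van de Geer (2017), followed by the refitting step that CS take from Le and Zhong (2021).

## 4 Asymptotic Analysis

### 4.1 Additional Notation

We write $|\cdot|_{\rm op}$, $|\cdot|_F$ and $|\cdot|_\infty$ for the operator, Frobenius and largest entry norms. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the law of the data within the class considered. All $O_P$ statements are uniform over that class.

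### 4.2 Assumptions

**Assumption 1** (Model). The data are generated as in (1).

**Assumption 2** (Dimension). $\ln K/\ln n\to\eta_K\in(0,\infty)$.

**Assumption 3** (Sparsity). Each column of $\Theta$ has at most $s$ nonzero entries, where $\ln s/\ln n\to\eta_s\in(0,1/2)$.

**Assumption 4** (Eigenvalues). The singular values of $A$ lie in $[a_-,a_+]$, and the eigenvalues of $\Sigma_\varepsilon$ lie in $[\sigma_-,\sigma_+]$. The constants satisfy $0<a_-<a_+<1$, $0<\sigma_-\le1-a_+^2$ and $1\le\sigma_+<\infty$.

Let $\mathcal P_n$ be the resulting class of laws. Let $\mathcal P_n(\eta_\theta)$ be the subclass where every nonzero entry of $\Theta$ has absolute value at least $n^{-\eta_\theta}$.

### 4.3 Remarks on the Assumptions

**Comparison with CS.** The class $\mathcal P_n$ drops their signal condition, which $\mathcal P_n(\eta_\theta)$ restores when $\eta_\theta<1/2$. We do not separately restrict the largest absolute column sum $\omega$ of $\Theta$, which they allow to grow. We also do not assume that the innovations are faithful to a directed acyclic graph. CS need that assumption for their Theorems 8 and 9, but not for Theorem 7.

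**Stationarity.** Assumption 3 also restricts $\Theta_{22}$, which is determined by the other blocks. This obstructs the usual lower bound constructions. If one group of variables responds to the lag of another through a sparse matrix $B$, then $\Theta_{22}$ contains $B'B$ and $(I+BB')^{-1}$, and $s$-sparsity is generally lost.

The natural repair is to make the process time reversible, so that $\Theta_{22}=\Theta_{11}$. In that case $A\Gamma=\Gamma A'$, and so
$$A^h\Sigma_\varepsilon=\mathbb EZ_{t+h}Z_t'-\mathbb EZ_{t+h+2}Z_t'.$$
Every scalar target is then a function of a few pairwise correlations, and can be estimated at rate $n^{-1/2}$ for any $s$. A lower bound has to use irreversible processes that still have sparse $\Theta_{22}$.

### 4.4 Lower Bounds

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\eta_K>4\eta_s$. For every scalar target there is a $c>0$ such that*
$$\liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal P_n}\ \Pr\left(|\hat\psi-\psi|\ge c\Big(\frac1{\sqrt n}+\frac{s^2\ln K}{n}\Big)\right)\ge\frac14 .$$
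*Moreover, if $v$ is the $k$th row of $A$ or of $\Sigma_\varepsilon$, then*
$$\liminf_n\ \inf_{\hat v}\ \sup_{\mathcal P_n}\ \Pr\left(|\hat v-v|_2\ge c\,s\sqrt{\frac{\ln K}{n}}\right)\ge\frac14 .$$
*The infima are over all estimators. Both bounds hold even if $X$ is known to be Gaussian.*

The second bound says that one forecasting equation is as hard to estimate as the whole system.

Two variations are verified at the end of Section A.4. First, the theorem also holds for $n$ independent copies of $(X_t,X_{t-1})$, so it applies to ordinary Gaussian graphical models. Second, although our example has $\omega\asymp\sqrt s$, the bounds hold up to a factor $n^{-\epsilon}$ when $\omega$ is bounded by a large constant depending on $\epsilon>0$.

### 4.5 Upper Bounds

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and let $\lambda=C\sqrt{\ln K/n}$ for a large enough constant $C$. Then Algorithm 1 satisfies*
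$$|\hat A-A|_{\rm op}+|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_{\rm op}=O_P\Big(s\sqrt{\frac{\ln K}n}\Big),\qquad \hat\psi-\psi=O_P\Big(\frac1{\sqrt n}+\frac{s^2\ln K}n\Big).$$

These rates match Theorem 1, including the logarithms. Hence ignorance of the marginal distributions does not affect the rates.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and $\eta_K>1$. A scalar target can be estimated at rate $n^{-1/2}$ uniformly over $\mathcal P_n$ if and only if $s^2\ln K=O(\sqrt n)$.*

### 4.6 The Role of the Signal Condition

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $\eta_\theta<1/2$, and $\lambda$ is as in Theorem 2. Over $\mathcal P_n(\eta_\theta)$, Algorithm 2 satisfies, for some constant $C$,*
$$|\hat A-A|_{\rm op}+|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_{\rm op}=O_P\big((\ln n)^C\sqrt{s/n}\big),\qquad \hat\psi-\psi=O_P(n^{-1/2}).$$
*If also $\eta_s<\min\{2\eta_\theta,\eta_K\}$, no estimator of $A$ has operator norm error $o_P(\sqrt{s/n})$ over this class.*

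## 5 Conclusion

Theorem 7 of CS can be improved in two ways. The signal condition can be removed at no cost in the rate, or the rate can be improved by nearly $\sqrt s$. When $\eta_K>4\eta_s$, no improvement in the rate survives the removal of the condition. In that regime, a single impulse response has the error of a sparse problem with $s^2$ coefficients. We have not determined the exact rates when $\eta_K\le4\eta_s$, or when faithfulness is added to $\mathcal P_n$.

## Appendix: Proofs

Throughout, $n$ is large. We write KL for the Kullback–Leibler divergence and TV for the total variation distance. A quantity is *negligible* if it is $o(n^{-j})$ for every $j$. Notation introduced in Sections A.2–A.4 is local to those sections.

### A.1 Lemmas on Divergences

**Lemma A.1.** *Let $p_0,p_1,p_2$ be centred Gaussian densities whose covariance matrices $S_0,S_1,S_2$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\Delta_i=S_0^{-1/2}(S_i-S_0)S_0^{-1/2}$. The following hold uniformly in the dimension.*

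1. *$\mathrm{KL}(p_1\|p_0)\lesssim|S_1-S_0|_F^2$ and $\mathrm{TV}(p_1,p_0)\lesssim|S_1-S_0|_F$.*
2. *For a fixed integer $j$, $\int p_0^jp_1^{1-j}\to1$ as $|S_1-S_0|_F\to0$.*
3. *If $|\Delta_1|_{\rm op},|\Delta_2|_{\rm op}\le1/2$, then $\int p_1p_2/p_0\le\exp\{\frac12\mathrm{tr}(\Delta_1\Delta_2)+|\Delta_1\Delta_2|_F^2\}$.*

**Proof.** Let $y_i$ be the eigenvalues of $\Delta_1$. Gaussian integration shows that the divergence and the two integrals equal, respectively,
$$\tfrac12\sum_i\{y_i-\ln(1+y_i)\},\qquad \prod_i(1+y_i)^{j/2}(1+jy_i)^{-1/2},\qquad \det(I-\Delta_1\Delta_2)^{-1/2}.$$
Expand the logarithms, and use Pinsker's inequality for TV. ∎

**Lemma A.2.** *Let $(D,H)$ have density $p$, and let $q$ and $\varphi$ be positive densities on the spaces of $D$ and $H$. Form $H^*$ by placing $H$ in one of $M$ slots, chosen uniformly, and filling the others with independent draws from $\varphi$. Let $\mathcal I=\mathbb E\,\mathrm{KL}(\mathrm{law}(H^*|D)\,\|\,\varphi^{\otimes M})$. Then $\mathcal I\le\mathbb E\,\mathrm{KL}(\mathrm{law}(H|D)\|\varphi)$. Moreover, for any integer $j\ge1$ and $\theta=j/(j+1)$,*
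$$\mathcal I\le2M^{-\theta}\left(\int\frac{p(D,H)^2}{q(D)\varphi(H)}\right)^{\theta}\left(\int q(D)^jp(D)^{1-j}\right)^{1-\theta}.\tag{A.1}$$

**Proof.** The first bound follows from convexity of KL. For the second, define
$$w(D)=\frac1{p(D)}\int\frac{p(D,H)^2}{q(D)\varphi(H)}\,dH .$$
Given $D$, the likelihood ratio of $H^*$ is an average of $M$ terms that are independent with mean one under $\varphi^{\otimes M}$. Its second moment is at most $1+M^{-1}w(D)q(D)/p(D)$, and KL is at most the logarithm of that moment. Apply $\ln(1+y)\le2y^\theta$, and then Hölder's inequality:
$$\mathbb E(wq/p)^\theta\le(\mathbb Ew)^\theta\{\mathbb E(q/p)^j\}^{1-\theta}.\qquad∎$$

### A.2 Two Processes with Matching Autocovariances

Fix $a\in(a_-,a_+)$ and put $\kappa=1-a^2$. Fix an integer $L\ge2$ with $(L+1)(1/2-\eta_s)>2$, and let $\mathcal X=\{1,\dots,L+1\}^3$. For $x\in\mathbb C^3$ near zero, define
$$z_\pm(x)=a+\frac{x_2\pm \mathrm ix_3}{1+x_1},\qquad R_h(x)=\frac{z_+(x)^h}{1+x_1},\qquad \Gamma_h(x)=\frac{R_h(x)}{1-z_+(x)z_-(x)}.$$
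For real $x$, these are the responses and autocovariances of a complex AR(1) process with coefficient $z_+$ and innovation precision $1+x_1$.

**Lemma A.3.** *There are probability measures $\mu_0,\mu_1$ on $\mathcal X$ and a constant $c_1>0$ such that, as $\beta\to0$,*
$$\sup_{h\ge0}\left|\int\Gamma_h(\beta x)\,d(\mu_1-\mu_0)\right|=O(|\beta|^{L+1}),$$
$$\int R_h(\beta x)\,d(\mu_1-\mu_0)=-c_1(h+1)a^h\beta^2+O(|\beta|^{L+1}).$$

**Proof.** Define a linear functional $\Lambda$ on polynomials of degree at most $L$ by
$$\Lambda(x_1^2)=-2,\qquad\Lambda(x_1x_2)=a,\qquad\Lambda(x_2^2)=\Lambda(x_3^2)=\kappa,$$
and by zero on all other monomials. Such polynomials are determined by their values on $\mathcal X$. Hence $\Lambda$ is integration against a nonzero real signed measure on $\mathcal X$, with total mass $\Lambda(1)=0$. Normalize its positive and negative parts to obtain $\mu_1$ and $\mu_0$. Then $\mu_1-\mu_0$ acts on these polynomials as $(c_1/2)\Lambda$ for some $c_1>0$.

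On a polydisc where $|z_\pm|\le(1+a)/2$, the functions $R_h$ and $\Gamma_h$ are holomorphic and bounded uniformly in $h$. Their Taylor remainders of order $L+1$ are therefore uniform in $h$. It remains to apply $\Lambda$ to their quadratic parts.

Put $\chi=x_2+\mathrm ix_3$ and $\zeta=x_1-2ax_2/\kappa$. Then
$$\kappa\Gamma_0=\Big(1+\zeta-\frac{x_2^2+x_3^2}{\kappa(1+x_1)}\Big)^{-1}.$$
The function $\Gamma_h$ is a linear combination of the functions $\kappa\Gamma_0(z_+-a)^j$. These have no quadratic part for $j\ge3$. For $j=0,1,2$, their quadratic parts are
$$\zeta^2+\frac{x_2^2+x_3^2}\kappa,\qquad-\chi(x_1+\zeta),\qquad\chi^2 .$$
We have $\Lambda(\zeta^2)=-2-4a^2/\kappa+4a^2/\kappa=-2$. Also $\Lambda(\chi x_1)=a$, $\Lambda(\chi\zeta)=-a$ and $\Lambda(\chi^2)=0$. Thus $\Lambda$ annihilates all three.

Finally, the quadratic part of $R_h$ is $a^hx_1^2-2ha^{h-1}x_1\chi+\binom h2a^{h-2}\chi^2$, which $\Lambda$ maps to $-2(h+1)a^h$. ∎

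We now turn each $\mu\in\{\mu_0,\mu_1\}$ into a VAR. Let $d=2|\mathcal X|$, and define the block diagonal matrices
$$U=\bigoplus_{x\in\mathcal X}x_1I_2,\qquad V=\bigoplus_{x\in\mathcal X}\begin{pmatrix}x_2&-x_3\\x_3&x_2\end{pmatrix}.$$
Change the orthonormal basis so that the unit vector with blocks $\sqrt{\mu(x)}\,(1,0)'$ becomes $e_1$. Then $U$ is symmetric, the matrices $U,V,V'$ commute, and $U_{1,1},V_{1,1}\ge1$.

Let $G$ be a symmetric matrix of small operator norm, viewed as a weighted graph. The *core process* has $d$ coordinates at each vertex. Its innovation precision and autoregressive matrix are
$$P=I+G\otimes U,\qquad A_G=P^{-1}Q,\qquad\text{where }Q=aP+G\otimes V.$$
The matrices $P,Q,Q'$ commute, so the stationary variance is $(I-A_GA_G')^{-1}P^{-1}$. By (3), the stacked precision matrix is exactly
$$\begin{pmatrix}P&-Q\\-Q'&P\end{pmatrix}.\tag{A.2}$$

Diagonalize $G$ and identify the $2\times2$ blocks with complex numbers. On the first coordinates of the vertices, the lag $h$ autocovariance and the matrix $A_G^hP^{-1}$ are then obtained by applying to $G$ the respective functions
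$$\beta\mapsto\mathrm{Re}\int\Gamma_h(\beta x)\,d\mu,\qquad\beta\mapsto\mathrm{Re}\int R_h(\beta x)\,d\mu.\tag{A.3}$$

Let $\mathcal C(G)$ be the covariance matrix of the whole core path of length $n$. We have
$$\mathcal C(G)=\sum_{j\ge0}G^j\otimes\mathcal C_j,\qquad\mathcal C(G)^{-1}=\sum_{j\ge0}G^j\otimes\tilde{\mathcal C}_j,\qquad|\mathcal C_j|_{\rm op},|\tilde{\mathcal C}_j|_{\rm op}\le C^{j+1},\tag{A.4}$$
where the coefficients are $nd\times nd$ and $C$ does not depend on $n$.

To see this, take $G$ to be a scalar $\beta$. The blocks of $\mathcal C(\beta)$ extend holomorphically to a fixed complex disc, where they decay geometrically in the lag. Thus $\mathcal C(\beta)$ is bounded there uniformly in $n$. The eigenvalues of $\mathcal C(0)$ lie in $[(1+a)^{-2},(1-a)^{-2}]$, so the inverse is bounded on a smaller fixed disc. Cauchy's estimates and diagonalization of $G$ give (A.4).

A *decoy* is a stationary Gaussian AR(1) series with coefficient $a$ and unit innovation variance, independent of everything else. An isolated vertex of $G$ carries $d$ decoys.

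### A.3 The Random Graph and the Hidden Coordinates

Fix $\gamma\in(0,\eta_s)$ with $4\eta_s+3\gamma<\eta_K$. For a constant $c_0>0$ chosen below, set
$$r=\lfloor s/(8d)\rfloor,\quad m=r^2\lceil n^\gamma\rceil,\quad M=\lceil mn^\gamma\rceil,\quad\rho^2=\frac{c_0\ln n}n,\quad\delta=r\rho.$$
Then
$$\delta\asymp s\sqrt{\ln K/n}=n^{\eta_s-1/2+o(1)},\qquad nr^2\rho^4\ln n\to0.\tag{A.5}$$

Divide the rows of an $m\times m$ matrix $B$ into $r$ equal groups. Independently for each column and group, choose one entry uniformly and set it to $\rho$. The other entries are zero.

Call $B$ *regular* if each row has at most $2r$ nonzero entries and any two rows share at most $\ln n$ nonzero positions. Call it *strictly regular* if both bounds hold with one to spare. Row counts are binomial with mean $r$, and two given rows share $j$ or more positions with probability at most $(r^2/m)^j\le n^{-\gamma j}$. Hence strict regularity fails with negligible probability.

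For regular $B$, let $G=\begin{pmatrix}0&B\\B'&0\end{pmatrix}$. Otherwise let $G=0$. We call the first $m$ vertices *left* and the others *right*.

For regular $B$, we have $|G|_{\rm op}\le2\delta$. The matrix $N=BB'$ has row sums at most $2\delta^2$, and is bounded entrywise by $2r\rho^2I+\rho^2(\ln n)\mathbf 1\mathbf 1'$. By induction,
$$0\le N^i\le(4\delta^2)^{i-1}\big(2r\rho^2I+\rho^2(\ln n)\mathbf 1\mathbf 1'\big)\quad\text{entrywise, for } i\ge1.\tag{A.6}$$
These bounds remain true if a column of $B$ is set to zero.

Let $Y_t\in\mathbb R^m$ collect the first coordinates of the left vertices. The remaining coordinates at a vertex form a *hidden unit*, which has $d-1$ series on the left and $d$ on the right. Give each hidden unit its own *pool* of $M$ slots. Place the unit in a uniformly chosen slot, and fill the other slots with decoys.

**Lemma A.4.** *Let $c_0$ be small enough. Average over $B$ and the slots. Then the joint law of the paths of $Y$ and the pools is within $o(1)$ in TV of the law under which $Y$ has the same marginal and every slot holds decoys.*

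**Proof.** Apply the chain rule for KL, listing $Y$, then the left pools, then the right pools. This gives one conditional divergence for each pool. By convexity, each can only increase if we condition on more information. We show that, after suitable conditioning, both integrals in (A.1) are bounded for every fixed $j$.

*Left pools.* Consider the unit $H$ at left vertex $i$. Condition on $B$, and let $D$ consist of all left series outside $H$. If $B$ is not regular, the divergence is zero. Otherwise take $q$ to be the true density of $D$, so the second integral in (A.1) equals one.

The Gaussian laws $p$ and $q\varphi$ have covariance matrices that differ only in the rows and columns of $H$. The differences are entries of $\sum_{i'\ge1}N^{i'}\otimes\mathcal C_{2i'}$. Their squared Frobenius norm is at most a constant times
$$n|Ne_i|_2^2\le n\{(2r\rho^2)^2+2\delta^2\rho^2\ln n\}\to0.$$
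By Lemma A.1(2) with exponent $-1$, the first integral tends to one.

*Right pools.* Consider the unit $H$ at a right vertex with coordinate vector $e$. Condition on the other columns of $B$, and let $D$ consist of the series at all other vertices.

With negligible probability these columns violate strict regularity. The first bound in Lemma A.2 is then $O(n)$, because given all of $B$ the paths are Gaussian with eigenvalues bounded away from zero and infinity. This case contributes a negligible amount.

Otherwise $B$ is regular for every value $b$ of the remaining column. Regarding $b$ as a vector on the left vertices, write
$$G=G_0+E,\qquad E=be'+eb',\qquad G_0e=0.$$
Here $E$ has rank two and $|E|_{\rm op}=\sqrt r\rho\le\delta$. Let $p_b$ be the density of $(D,H)$ given $b$. Let $q$ be the density of $D$ under $G_0$, so the joint density under $G_0$ is $p_0=q\varphi$.

Use (A.4) to expand $\mathcal C(G)-\mathcal C(G_0)$ into words in $G_0$ and $E$. A word with exactly one $E$ vanishes once the row and column of $e$ are deleted. A word of length $\ell$ with at least two has Frobenius norm at most $\sqrt2\,r\rho^2(2\delta)^{\ell-2}$. So the covariance matrix of $D$ changes by $O(\sqrt n\,r\rho^2)=o(1)$ in Frobenius norm. By convexity and Lemma A.1(2),
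$$\int q^jp(D)^{1-j}\le\mathbb E_b\int q^jp_b(D)^{1-j}\to1.$$

The first integral in (A.1) equals $\mathbb E\int p_{b_1}p_{b_2}/p_0$, where $b_1,b_2$ are independent copies of $b$. In the notation of Lemma A.1, (A.4) gives $|\Delta_i|_{\rm op}\lesssim\sqrt r\rho$ and $|\Delta_i|_F\lesssim\sqrt{nr}\rho$. Thus $|\Delta_1\Delta_2|_F^2\lesssim nr^2\rho^4\to0$.

Again by (A.4), $\mathrm{tr}(\Delta_1\Delta_2)$ is a linear combination of traces of words in $G_0,E_1,E_2$ that contain both $E_1$ and $E_2$. The absolute coefficients of the words of length $\ell$ sum to at most $nC^\ell$, for a larger constant $C$. There are three cases.

- A word with an odd number of letters $E_i$ has trace zero. Indeed, conjugation by $I-2ee'$ fixes $G_0$ and negates each $E_i$.
- A word with at least four such letters has absolute trace at most $2r^2\rho^4(2\delta)^{\ell-4}$.
- A word with exactly two has trace
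$$\mathrm{tr}(E_1G_0^iE_2G_0^{i'})=(1_{\{i=0\}}+1_{\{i'=0\}})\,b_1'G_0^{\ell-2}b_2,\qquad i+i'=\ell-2.$$
This is zero for odd $\ell$, and $2b_1'b_2$ for $\ell=2$. For even $\ell\ge4$, (A.6) bounds it by $2(2\delta)^{\ell-4}(b_1'b_2+r^2\rho^4\ln n)$.

Summing over $\ell$ and using (A.5) gives $\frac12\mathrm{tr}(\Delta_1\Delta_2)\le C_1n\,b_1'b_2+o(1)$, where $C_1$ does not depend on $c_0$. Now $b_1'b_2=\rho^2J$, with $J$ binomial with parameters $r$ and $r/m$. For $c_0\le\gamma/C_1$,
$$\mathbb E\exp(C_1n\,b_1'b_2)\le\mathbb En^{\gamma J}\le\exp(r^2n^\gamma/m)\le\exp(1).$$
Lemma A.1(3) therefore bounds the first integral.

*Summing over pools.* The total divergence is $O(mM^{-j/(j+1)})+o(1)$. Since $M\ge mn^\gamma$ and $m$ is polynomial in $n$, this tends to zero for a large fixed $j$. Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

**Aggregation.** Fix a small $g>0$. We add four levels of observed variables. Each new variable equals its own decoy plus $g$ times the sum of its inputs divided by the square root of their number.

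At the first level, the inputs are disjoint groups of $r$ coordinates of $Y_t$. At the second, they are disjoint groups of $r$ first level variables. The third level has one variable, whose inputs are all $\lceil n^\gamma\rceil\le r$ second level variables. The fourth has two variables, each with the third level variable as its only input. Label these two so that they include $k$ and $l$. With $u=m^{-1/2}\mathbf 1$, each of them equals
$$g^4u'Y_t+\text{a fixed linear combination of decoys}.\tag{A.7}$$

Let $X_t$ consist of $Y_t$, the pools and the new variables. Their number is $n^{4\eta_s+3\gamma+o(1)}\le K$, and we add decoys to reach dimension $K$. Let $Z_t$ be $X_t$ scaled to unit variances. Randomizing $B$ and the slots gives one prior for $\mu_0$ and another for $\mu_1$.

**The priors are supported on $\mathcal P_n$.** By (A.2), the stacked precision matrix before aggregation has at most $4rd+2$ nonzero entries per column. Each new variable adds to the negative log density a quadratic form in the current and lagged values of its decoy. In the observed variables, this form involves at most $2(r+1)$ coordinates. Each coordinate appears in at most three such forms. Hence there are at most $4rd+2+6(r+1)\le s$ nonzero entries per column.

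Aggregation is the linear map $(I-gT)^{-1}$ for a fixed matrix $T$ with $|T|_{\rm op}\le\sqrt2$. Before this map, the autoregressive matrix is $aI+O(\delta)$ and the innovation covariance is $I+O(\delta)$, in operator norm. After aggregation and scaling,
$$A=aI+O(\delta),\qquad\Sigma_\varepsilon=\kappa I+O(g+\delta).$$
Since $\sigma_-<\kappa<\sigma_+$, Assumption 4 holds for small $g$.

**The priors cannot be distinguished.** Fix $B$. By (A.3) and Lemma A.3, the two autocovariance matrices of $Y$ differ by $O(\delta^{L+1})$ in operator norm, uniformly in the lag. The two path covariance matrices therefore differ by $O(n\sqrt m\,\delta^{L+1})$ in Frobenius norm. This tends to zero because $\sqrt m\le n$ and $\delta^{L+1}=o(n^{-2})$.

By Lemmas A.1(1) and A.4, the two mixture laws of $Y$ and the pools are within $o(1)$ in TV. The same holds for the data, which are a fixed function of these series and independent decoys.

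**The scalar targets are separated.** Let $B$ be regular, and extend $u$ by zeros on the right vertices. Then $u'G^ju=0$ for odd $j$. Since every column of $B$ sums to $r\rho$,
$$u'G^2u=|B'u|_2^2=\delta^2 .$$
Let $\tau_h(\mu)$ be the coefficient of $\beta^2$ in the second function in (A.3). By (A.7), before scaling, the $(k,l)$ entry of $A^h\Sigma_\varepsilon$ is
$$a^hv_{k,l}+g^8\tau_h(\mu)\delta^2+O(\delta^4).$$
Here the constants $v_{k,l}$ depend only on $g$, and $v_{k,k}=v_{l,l}=1+v_{k,l}$ when $k\ne l$. Lemma A.3 gives $\tau_h(\mu_1)-\tau_h(\mu_0)=-c_1(h+1)a^h$. It also shows that the common variance of the two top variables has the same deterministic expansion, up to $O(\delta^4)$, under both priors.

Consequently, each target equals a common constant, plus a constant depending on $\mu$ times $\delta^2$, plus $O(\delta^4)$. The difference between the two coefficients of $\delta^2$ is
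$$-\frac{c_1g^8a^h\kappa(h+1)}{v_{l,l}}\ \text{ for (a)},\qquad-\frac{c_1g^8a^h\{(h+1)v_{l,l}-v_{k,l}\}}{v_{l,l}^2}\ \text{ for (b)}.$$
Both are nonzero in the cases allowed. By symmetry of the two top variables, target (c) equals target (b) with $h=0$.

Outside a negligible event, the target values under the two priors are thus at least $3c\delta^2$ apart for some $c>0$. An estimator with error below $c\delta^2$ would identify the prior. Hence every estimator has error at least $c\delta^2$ with probability $1/2-o(1)$ under some law in $\mathcal P_n$.

**The parametric term.** If $k\ne l$, take $A=aI$ and $\Sigma_\varepsilon=\kappa\{I+\vartheta(e_ke_l'+e_le_k')\}$, with $\vartheta\in\{0,c/\sqrt n\}$. If $k=l$, take independent unit variance AR(1) series. Move the coefficient of series $k$ by $c/\sqrt n$, from a point of $(a_-,a_+)$ where the target has nonzero derivative.

In both cases the target moves by order $n^{-1/2}$. The path covariance matrices differ by $O(c)$ in Frobenius norm, so TV is at most $1/2$ for small $c$. Taking the larger of the two lower bounds proves the first statement.

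**Rows.** Compare the prior for $\mu_0$ with its image under a change of sign of all series in the right pools. Decoys have symmetric laws, so by Lemma A.4 the two mixtures are within $o(1)$ in TV.

Restrict row $k$ of $A$ to the first coordinates of all slots in the right pools. It vanishes at the decoy slots. At the occupied slots, before scaling, it equals $g^4V_{1,1}u'B$ up to an error $O(\delta^2)$ in Euclidean norm. The vector $u'B$ is positive and has norm $\delta$. Scaling multiplies entries by positive factors bounded away from zero and infinity.

The restricted row is thus within $O(\delta^2)$ of a nonnegative vector with norm of order $\delta$. Under the other prior, it is equally close to a nonpositive vector. The two sets of rows are separated by order $\delta$, and the testing argument applies again. For $\Sigma_\varepsilon$, replace $V_{1,1}$ by $-U_{1,1}$. ∎

**The two variations.** For independent copies of $(X_t,X_{t-1})$, (A.4) holds with $2nd\times2nd$ coefficients that are block diagonal across copies. The rest of the proof is unchanged.

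For bounded $\omega$, fix a large integer $b_0$. Round $r$ down and $\lceil n^\gamma\rceil$ up to powers of $b_0$, and aggregate in groups of $b_0$ over $\log_{b_0}m$ levels before adding the two top variables. We still have $|T|_{\rm op}\le\sqrt2$, so $g$ is unchanged, while $\omega\lesssim\sqrt{b_0}$. The factor $g^4$ in (A.7) becomes $g\,m^{-\ln(1/g)/\ln b_0}$, which exceeds $n^{-\epsilon/2}$ for large $b_0$. The row separation and its remainder are multiplied by this factor, and the scalar separation and its remainder by its square.

### A.5 A Lemma on the Estimated Scores

We say that an event is *overwhelming* if its complement has negligible probability. The symbol $\ell_n$ denotes a power of $\ln n$ that may change between occurrences.

By the spectral density formula, the covariance matrix of any path of $Z$ has eigenvalues in $[\sigma_-/4,\sigma_+/(1-a_+)^2]$. By the Markov property and Lemma A.1(1), the past and the future separated by $b$ periods are within $O(\sqrt Ka_+^b)$ of independence in TV. We may therefore treat the three blocks as independent.

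Likewise, splitting a time average into residue classes modulo $\lceil\ln^2n\rceil$ lets us treat each class as an independent sample, at negligible cost. Bernstein's inequality then gives the following bound. For summands that are a fixed function of $W_t$, bounded by $\ell_n$ and with variance at most $v$,
$$|\text{average}-\text{mean}|\le\ell_n\big(\sqrt{v/n}+1/n\big)\quad\text{overwhelmingly}.\tag{A.8}$$

**Lemma A.5.** *Condition on block $I_1$. On an overwhelming event for this block, there is a diagonal matrix $D=I+o(1)$ with the following properties. Let $\Sigma^*=D\Sigma D$, and let $\bar S_j$ be the average of $DW_tW_t'D$ over $I_j$, $j=2,3$. Uniformly over fixed unit vectors $u,v$,*
$$|u'(\hat S_j-\bar S_j)v|\le n^{-3/4}\quad\text{overwhelmingly},\tag{A.9}$$
$$\Pr\left(|u'(\bar S_j-\Sigma^*)v|>C(\sqrt{y/n}+y/n)\right)\le2e^{-y},\qquad y>0.\tag{A.10}$$

**Proof.** Write $\hat f_k(X_{t,k})=g_k(Z_{t,k})$, so that $|g_k|\le\sqrt{2\ln n}$. For $p\in(0,1)$, put $\bar p=\min\{p,1-p\}$. Apply (A.8) on the grid $\{i/n\}$ and use monotonicity. Overwhelmingly, for all $k$ and $p$, the empirical distribution function of $\Phi(Z_{t,k})$ has error at most $\ell_n(\sqrt{\bar p/n}+1/n)$ at $p$.

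If $\bar p\ge2n^{-4/5}$, this error is below $\bar p/2$ and no clipping occurs. Since $(\Phi^{-1})'(p)\lesssim1/\bar p$, we obtain $(g_k(z)-z)^2\le\ell_n/(n\bar p)$ at $p=\Phi(z)$. The remaining tails contribute $O(n^{-4/5}\ln n)$ to the mean squared error. Hence
$$\max_k\int(g_k(z)-z)^2d\Phi(z)\le\ell_nn^{-4/5}.$$

Decompose $g_k(z)=\alpha_k+\beta_kz+r_k(z)$, with $r_k$ orthogonal to $1$ and $z$ in $L^2(\Phi)$. Then $(\beta_k-1)^2+\mathbb Er_k^2\le\ell_nn^{-4/5}$. Let $D$ contain the $\beta_k$, each twice. The stacked score vector is a constant plus $DW_t+R_t$, where $R_t$ collects the remainders.

The Hermite expansion gives $\mathbb EW_tR_t'=0$ and $\mathbb ER_tR_t'=\sum_{i\ge2}D_i\Sigma^{\circ i}D_i$. Here $D_i$ is the diagonal matrix of the $i$th orthonormal Hermite coefficients, and $\Sigma^{\circ i}$ is the entrywise power. Schur's inequality gives $|\Sigma^{\circ i}|_{\rm op}\le|\Sigma|_{\rm op}$. Thus
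$$\mathbb E(u'R_t)^2\le\ell_nn^{-4/5}\quad\text{for every unit vector }u.$$

For tail bounds we use Theorem 1 of Chen et al. (2015). If $W$ is centred Gaussian with unit variances and covariance matrix at most $p_*I$, then
$$\mathbb E\prod_kF_k(W_k)\le\prod_k\{\mathbb EF_k(W_k)^{p_*}\}^{1/p_*}$$
for nonnegative $F_k$. Each $r_k(Z_{t,k})$ is centred and sub-Gaussian with parameter $O(\sqrt{\ln n})$. Taking $F_k=\exp(yu_kr_k)$ shows that the same is true of $u'R_t$.

Now $u'(\hat S_j-\bar S_j)v$ is the sum of the averages of $(u'DW_t)(v'R_t)$, $(u'R_t)(v'DW_t)$ and $(u'R_t)(v'R_t)$, minus a product of two averages with mean zero. The three summands have means and variances at most $\ell_nn^{-4/5}$ in absolute value. They can be truncated at $\ell_n$ with negligible effect. By (A.8), their averages are at most $\ell_nn^{-4/5}$ and the product is at most $\ell_n/n$. This proves (A.9).

Finally, $u'\bar S_jv$ is a quadratic form in a standard Gaussian vector. Its matrix has operator norm $O(1/n)$ and rank $O(n)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives (A.10). ∎

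### A.6 Proofs of Theorem 2 and Corollary 1

Let $\Theta^*=(\Sigma^*)^{-1}$, with columns $\theta_i$. It has the support of $\Theta$ and bounded eigenvalues. By Lemma A.5 and a union bound, with probability tending to one,
$$|\hat S_2-\Sigma^*|_\infty\le\lambda,\qquad|(\hat S_2-\Sigma^*)\Theta^*|_\infty\le\lambda.$$
Then $\theta_i$ is feasible in Step 3. Hence $x=\hat\Omega e_i-\theta_i$ satisfies $|x|_1\le2\sqrt s|x|_2$ and $|\hat S_2x|_\infty\le2\lambda$. It follows that
$$|x|_2^2\lesssim x'\Sigma^*x\le2\lambda|x|_1+\lambda|x|_1^2\le4\lambda\sqrt s\,|x|_2+4s\lambda|x|_2^2.$$
Since $s\lambda\to0$, we obtain $|x|_2\lesssim\sqrt s\lambda$ and $|x|_1\lesssim s\lambda$. Symmetrization at most doubles the largest column sum of the error, which bounds the operator norm of a symmetric matrix. So $|\hat\Theta-\Theta^*|_{\rm op}\lesssim s\lambda$, and hence $|\tilde S-\Sigma^*|_{\rm op}\lesssim s\lambda$.

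The maps $A(\cdot)$, $\Sigma_\varepsilon(\cdot)$ and $\psi(\cdot)$ return the true parameters at $\Sigma^*$. They are built from a fixed number of block and diagonal extractions, sums, products, inverses and diagonal square roots. Their first two derivatives in operator norm are therefore bounded near $\Sigma^*$, uniformly in $K$. This proves the matrix bounds. Taylor's theorem also gives
$$\hat\psi-\psi=\dot\psi(\tilde S)[\hat S_3-\Sigma^*]+O(|\tilde S-\Sigma^*|_{\rm op}^2).\tag{A.11}$$

The nuclear norm is dual to the operator norm. Thus $\dot\psi(\tilde S)[\Xi]=\sum_{i\le2K}w_iu_i'\Xi v_i$, with unit vectors $u_i,v_i$ and $\sum_i|w_i|\lesssim1$. These quantities are fixed given the first two blocks. By (A.9), replacing $\hat S_3$ with $\bar S_3$ costs $O_P(n^{-3/4})$. By (A.10), the resulting linear term has conditional absolute mean $O(n^{-1/2})$. This proves Theorem 2.

Sufficiency in Corollary 1 follows at once. For necessity, suppose that $s^2\ln K/\sqrt n$ is unbounded, so $\eta_s\ge1/4$. If $\eta_s=1/4$, then $\eta_K>4\eta_s$ and Theorem 1 applies. If $\eta_s>1/4$, apply Theorem 1 to the subclass with sparsity $\lfloor n^\eta\rfloor$, where $1/4<\eta<\min\{\eta_s,\eta_K/4\}$. ∎

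### A.7 Proof of Theorem 3

**Support.** With $\Delta=\hat\Omega-\Theta^*$,
$$\hat\Omega+\hat\Omega'-\hat\Omega'\hat S_3\hat\Omega-\Theta^*=-\Delta'\Sigma^*\Delta-\hat\Omega'(\hat S_3-\Sigma^*)\hat\Omega .$$
By Section A.6 and Lemma A.5, the largest entry is $O_P(s\lambda^2+\lambda)=o_P(n^{-1/2}\ln n)$. Since $\eta_\theta<1/2$, each $\hat J_i$ equals the support $J_i$ of $\theta_i$, simultaneously with probability tending to one. We may therefore analyse the refit with the true supports, which does not depend on the third block.

**Refitting.** Put $\Xi=\hat S_2-\Sigma^*$. The error in column $i$ is $-([\hat S_2]_{J_i,J_i})^{-1}[\Xi\theta_i]_{J_i}$. Apply (A.9) entrywise and (A.10) on a net of the unit sphere in $\mathbb R^{J_i}$. This gives
$$\max_i|\Xi_{J_i,J_i}|_{\rm op}=O_P(sn^{-3/4}+\sqrt{s/n})=O_P(\sqrt{s/n}).$$

Let $\mathcal L(\Xi)$ be the matrix whose column $i$ equals $(\Sigma^*_{J_i,J_i})^{-1}[\Xi\theta_i]_{J_i}$ on $J_i$ and zero elsewhere. The refitting error is $-\mathcal L(\Xi)$ plus a remainder with largest column norm $O_P(s/n)$. The remainder has at most $s$ nonzero entries per row, so its operator norm is $O_P(s^{3/2}/n)$. By (A.9), $|\mathcal L(\hat S_2-\bar S_2)|_{\rm op}=O_P(sn^{-3/4})$. Both are $O_P(\sqrt{s/n})$ because $s\le\sqrt n$.

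It remains to bound the average of $M_t=\mathcal L(DW_tW_t'D-\Sigma^*)$. For $j\in J_i$, its $(j,i)$ entry is $c_{ji}'(DW_tW_t'D-\Sigma^*)\theta_i$, with $|c_{ji}|_2\lesssim1$. Using $\mathrm{Var}(W_t'FW_t)\lesssim|F|_F^2$ and symmetry of the support,
$$\mathbb E|M_tx|_2^2\lesssim\sum_j\Big|\sum_{i\in J_j}x_ic_{ji}e_i'\Theta^*\Big|_F^2\lesssim s|x|_2^2,\qquad\mathbb E|M_t'x|_2^2\lesssim\sum_i|x_{J_i}|_2^2\le s|x|_2^2 .$$
Also $|M_t|_{\rm op}\le s|M_t|_\infty\le s\ell_n$ overwhelmingly.

We use Theorem 1.6 of Tropp (2012). Consider $n_0$ independent centred $2K\times2K$ matrices with norms at most $R$ and both second moment matrices at most $vI$. Their sum has norm above $y$ with probability at most $4K\exp\{-y^2/(2n_0v+2Ry/3)\}$.

Truncate $M_t$ and apply this inequality within each residue class of Section A.5. The average has norm $O_P(\ell_n\sqrt{s/n})$, and hence so does $\tilde S-\Sigma^*$. The matrix bounds follow as before. The remainder in (A.11) is now $O_P(\ell_ns/n)=o_P(n^{-1/2})$, which gives the scalar bound.

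**Lower bound.** Fix $a\in(a_-,a_+)$ and a small $g>0$. Take identity innovation covariance and autoregressive matrix $A_w=aI+g(we_1'+e_1w')$, and then scale to unit variances. Here $w$ is a nonnegative unit vector supported on $q=2\lfloor(s-2)/2\rfloor$ coordinates other than the first. Pair these coordinates, and give each pair the squared entries $(1\pm\vartheta)/q$ in either order, where $\vartheta=c\sqrt{s/n}$.

Before scaling, the stacked precision matrix has blocks $I$ and $-A_w$. It is $s$-sparse, with nonzero entries at least of order $s^{-1/2}$. Since $\eta_s<2\eta_\theta$, these laws belong to $\mathcal P_n(\eta_\theta)$.

Let $\kappa=1-a^2$. The first variable has a variance $v\ge1/\kappa$ that does not depend on $w$, and variable $j\ne1$ has variance $1/\kappa+(v-1/\kappa)w_j^2$. After scaling, $A_{1,j}$ is therefore a fixed increasing function of $w_j$, with slope bounded away from zero.

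The Varshamov–Gilbert bound gives $e^{c's}$ choices of $w$ whose first rows of $A$ are separated by order $\vartheta$, with $c'>0$ absolute. By Lemma A.1(1), their pairwise divergences are $O(n\vartheta^2)=O(c^2s)$. Fano's inequality with small $c$ completes the proof. ∎

## References

Cai, T.T. and Z. Guo (2017) Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity. Annals of Statistics 45, 615–646.

Cai, T.T., W. Liu and X. Luo (2011) A Constrained $\ell_1$ Minimization Approach to Sparse Precision Matrix Estimation. Journal of the American Statistical Association 106, 594–607.

Cai, T.T., W. Liu and H.H. Zhou (2016) Estimating Sparse Precision Matrix: Optimal Rates of Convergence and Adaptive Estimation. Annals of Statistics 44, 455–488.

Chen, W.-K., N. Dafnis and G. Paouris (2015) Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors. Advances in Mathematics 280, 643–689.

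Cordoni, F. and A. Sancetta (2023) Consistent Causal Inference for High-Dimensional Time Series. arXiv:2307.03074.

Eldan, R. (2011) An Efficiency Upper Bound for Inverse Covariance Estimation. arXiv:1112.0669.

Fan, Y., F. Han and H. Park (2023) Estimation and Inference in a High-Dimensional Semiparametric Gaussian Copula Vector Autoregressive Model. Journal of Econometrics 237.

Janková, J. and S. van de Geer (2017) Honest Confidence Regions and Optimality in High-Dimensional Precision Matrix Estimation. TEST 26, 143–162.

Kong, W. and G. Valiant (2018) Estimating Learnability in the Sublinear Data Regime. Advances in Neural Information Processing Systems 31.

Krampe, J., E. Paparoditis and C. Trenkler (2023) Structural Inference in Sparse High-Dimensional Vector Autoregressions. Journal of Econometrics 234, 276–300.

Le, T.-M. and P.-S. Zhong (2021) High-Dimensional Precision Matrix Estimation with a Known Graphical Structure. Stat 11, e424.

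Lepski, O., A. Nemirovski and V. Spokoiny (1999) On Estimation of the $L_r$ Norm of a Regression Function. Probability Theory and Related Fields 113, 221–253.

Liu, H., J. Lafferty and L. Wasserman (2009) The Nonparanormal: Semiparametric Estimation of High Dimensional Undirected Graphs. Journal of Machine Learning Research 10, 2295–2328.

Pesaran, M.H. and Y. Shin (1998) Generalized Impulse Response Analysis in Linear Multivariate Models. Economics Letters 58, 17–29.

Ren, Z., T. Sun, C.-H. Zhang and H.H. Zhou (2015) Asymptotic Normality and Optimalities in Estimation of Large Gaussian Graphical Models. Annals of Statistics 43, 991–1026.

Rudelson, M. and R. Vershynin (2013) Hanson–Wright Inequality and Sub-Gaussian Concentration. Electronic Communications in Probability 18, no. 82.

Tropp, J.A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices. Foundations of Computational Mathematics 12, 389–434.

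Verzelen, N. and E. Gassiat (2018) Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios. Bernoulli 24, 3683–3710.

Wyner, A.D. (1975) The Common Information of Two Dependent Random Variables. IEEE Transactions on Information Theory 21, 163–179.

Yuan, M. (2010) High Dimensional Inverse Covariance Matrix Estimation via Linear Programming. Journal of Machine Learning Research 11, 2261–2286.
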